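# The Exponentially Small Cost of Truthfulness in Binary Symmetric Broadcast Channels with a Noise Floor

Claude

*Autonomous unpublished manuscript*

*Abstract* — We consider $n$ selfish users sharing a binary symmetric broadcast channel whose cross-over probabilities are bounded away from zero. A user's utility is the information rate of its superposition layer on its true channel. We ask how much of the capacity region a manager without payments must give up to make misreporting useless. Among rules that give equal rates to equal users, the smallest worst-case loss is $e^{-\Theta(n)}$. It is positive for every $n\ge2$. For large $n$, an exactly truthful rule comes exponentially close to the Pareto surface and gives every user its proportionally fair rate up to a factor $1+O(1/n)$.

## I. Introduction

Su and van der Schaar [1] showed that either of two users of a binary symmetric broadcast channel can manipulate the proportionally fair allocation by imitating the other's report. Related manipulations arise in cellular scheduling [2]. Without payments, truthfulness, fairness and Pareto optimality are known to conflict on richer domains of preferences [3][4]. A truthful rule can guarantee each user a fraction $1/e$ of its proportionally fair utility, and a fraction near one when finitely many goods are all in high demand [5]. Asymptotically efficient exchange mechanisms are also known [6][7]. With payments, identical objects can be assigned with exponentially small waste [8][9].

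In this paper we ask what it costs to remove the manipulation found in [1]. We keep its utilities, allow $n$ users, require equal rates for equal users, and assume a fixed noise floor. We show that the cost is never zero and that it decays exponentially in $n$, but no faster. We know of no earlier exponential guarantee of this kind for one-shot division without payments. The methods of [8][9] do not apply directly, because a rebate here is a piece of the code, and paying it moves the layers of the other users.

Our lower bound adapts the alternating sums used for budget balance in [10][11]. The construction combines the envelope and monotonicity conditions of [12] with Neishtadt's iteration on shrinking complex domains [13]. Complex analysis was recently used, in a different way, to redistribute payments in [14].

## II. The Multi-User Interaction for Binary Symmetric Broadcast Channels

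Fix $p_0\in(0,\frac12)$. User $i$ privately knows its cross-over probability $p_i\in(p_0,\frac12)$. Its *type* is $t_i=(1-2p_i)^2\in(0,T)$, where $T=(1-2p_0)^2<1$. With $H$ the binary entropy in nats, let

$$g(z)=\ln2-H\Big(\frac{1-\sqrt z}2\Big)=\sum_{k\ge1}\frac{z^k}{2k(2k-1)}.\tag{1}$$

For a superposition parameter $\beta$, put $a=(1-2\beta)^2$, so that $\ln 2-H(\beta*p_i)=g(t_ia)$. If $t_1\le\dots\le t_n$, the capacity region $\mathcal C$ consists of the vectors $R\ge0$ such that

$$R_i\le g(t_ia_i)-g(t_ia_{i-1})\quad\text{for some }0=a_0\le\dots\le a_n=1.\tag{2}$$

This is the capacity theorem for degraded channels combined with Mrs. Gerber's lemma [15].

A *rule* maps the reported types to measurable functions $\pi_i:[0,1]\to[0,1]$ with $\sum_i\pi_i\le1$. The utility of user $i$, whose true type is $t_i$, is

$$u_i=\int_0^1\pi_i(a)\,\frac{\partial g(t_ia)}{\partial a}\,da.\tag{3}$$

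Fractional values allow time sharing. A rule is *layered* if the $\pi_i$ are indicators of non-overlapping intervals, called layers, arranged in the order of the reports. For two users with layers $[0,a]$ and $[a,1]$, (3) is the utility of [1].

Let $R$ be the vector of utilities under true reports. A rule is

- *symmetric* if $t_i=t_j$ implies $R_i=R_j$;
- *$\varepsilon$-truthful* if no false report ever multiplies a user's utility by more than $1+\varepsilon$, and *truthful* if this holds with $\varepsilon=0$;
- *$\varepsilon$-efficient* if, at every profile of types, $\lambda R\notin\mathcal C$ for all $\lambda>1+\varepsilon$.

Some fairness condition is needed, since giving everything to one fixed user is truthful and $0$-efficient. Throughout, $c,C>0$ and all implied constants depend only on $p_0$.

We work with the normalized rates $r_i=R_i/t_i$ and with $F(t,a)=g(ta)/t$. The function $F$ is analytic near $[0,T]\times[0,1]$, and $\frac12\le F_a\le C$ on this rectangle.

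*Lemma 1:* We have

$$F_t=\Phi(t,F),\qquad \Phi(t,w)=\sum_{k\ge2}\varphi_kt^{k-2}w^k,\qquad \varphi_k\ge\frac2{3k},\tag{4}$$

and the series converges for $|tw|<\ln2$.

*Proof:* Define $\varphi$ by $\varphi(g(z))=zg'(z)$. It is analytic on $[0,\ln2)$, and $F_t=(\varphi(tF)-tF)/t^2$. Putting $y=g(z)$ and $z=\tanh^2\sqrt v$ gives

$$\frac{dv}{dy}=1+\cosh2\sqrt v=2+2v+\tfrac23v^2+\cdots,\qquad \varphi'(y)=\frac12+\frac{\sinh2\sqrt v}{4\sqrt v}=1+\frac v3+\cdots.$$

Both series have positive coefficients. Hence the Taylor coefficients of $v(y)$ dominate those of $2y/(1-y)$, which solves $v'=2(1+v/2)^2$. Thus $\varphi(y)=y+\sum_{k\ge2}\varphi_ky^k$ with $k\varphi_k\ge2/3$. Pringsheim's theorem gives the convergence. ∎

In particular, $\Phi_w\ge0$ and $\Phi_{ww}\ge2/3$ for $w\ge0$, and $F_{at}=\Phi_w(t,F)F_a$. The normalized rate $V(t)=F(t,b)-F(t,a)$ of a fixed layer $[a,b]$ satisfies

$$V'=G(t,F(t,a),V),\qquad G(t,w,r):=\Phi(t,w+r)-\Phi(t,w).\tag{5}$$

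Given normalized rates $r_j\ge 0$, pack their layers upward from $a_0=0$ in the order of the types, breaking ties by index. Let $W(t)=F(t,a_k)$, where $k$ is the number of types below $t$. This *stack* is the solution of

$$W(t)=\int_0^t\Phi(s,W(s))\,ds+\sum_{t_j<t}r_j.\tag{6}$$

By (2), $R\in\mathcal C$ exactly when the stack exists and $W(T)\le F(T,1)$. Raising rates raises $W(T)$ by at least the total increase.

Below, $\Phi$ is evaluated only in a small fixed neighborhood, complex in $w$, of
$$\mathcal K=\{(t,w):0\le t\le T,\ 0\le w\le F(t,1)\}.$$
Its derivatives are bounded there because $T<1$. By Gronwall's inequality, a small additive error $O(\sigma)$ in (6) changes $W$ by $O(\sigma)$.

## III. The Unavoidable Loss

We first describe nearly efficient allocations. Given types and an allocation, put

$$V_j(s)=\int_0^1\pi_j(a)F_a(s,a)\,da,\qquad Y(s)=\sum_{t_j<s}V_j(s),\qquad D=Y'-\Phi(s,Y).$$

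Then $r_j=V_j(t_j)$. Any sum of distinct $V_j$ has uniformly bounded first and second derivatives. Hence $D$ is $C$-Lipschitz on each interval containing no type.

*Lemma 2:* We have $D\ge0$ and $R\in\mathcal C$. If $\varepsilon>0$ is small and $(1+2\varepsilon)R\notin\mathcal C$, then

$$\int_0^TD=O(\varepsilon),\qquad \sum_jV_j(s)=F(s,1)-O(\varepsilon)\quad(0\le s\le T).\tag{7}$$

In that case $D=O(\sqrt\varepsilon)$ on each interval of length at least $\sqrt\varepsilon$ containing no type.

*Proof:* Fix $s$, let $P=\sum_{t_j<s}\pi_j$, and choose $b$ with $F(s,b)=Y(s)$. Since $\int(P-1_{[0,b]})F_a\,da=0$,

$$D(s)=\int_0^1(P-1_{[0,b]})\,F_a(s,a)\big[\Phi_w(s,F(s,a))-\Phi_w(s,F(s,b))\big]da\ge0.$$

The function $Y$ satisfies (6) with the extra term $\int_0^tD$. Comparison gives $W(T)+\int_0^TD\le Y(T)\le F(T,1)$, so $R\in\mathcal C$.

Multiplying the rates by $1+2\varepsilon$ changes $W(T)$ by $O(\varepsilon)$. Under the hypothesis, therefore, $W(T)\ge F(T,1)-O(\varepsilon)$. This bounds both $\int D$ and $F(T,1)-Y(T)=\int(1-\sum_j\pi_j)F_a(T,a)\,da$, which proves (7). The last claim follows because $D$ is nonnegative and Lipschitz. ∎

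*Theorem 1:* Let $n\ge2$. If a rule, layered or not, is symmetric, $\varepsilon$-truthful and $\varepsilon$-efficient for the utilities (3), then

$$\varepsilon\ge c\,n^{-12}\Big(\frac{g(T/2)}{4e}\Big)^{4n}.$$

*Proof:* We may assume that $\varepsilon$ is positive and smaller than a constant. Put $\theta=T/2$, $\delta=\varepsilon^{1/4}$, $h=F(\theta,1)/n$ and $f_k=\Phi(\theta,kh)$. We use only types in $[\theta-\delta,\theta]$.

Fix all reports but one. Let $V^s$ be the function $V_i$ obtained by reporting $s$, and let $U(s)=V^s(s)$. For $s<s'$, $\varepsilon$-truthfulness gives

$$V^s(s')-V^s(s)-O(\varepsilon)\le U(s')-U(s)\le V^{s'}(s')-V^{s'}(s)+O(\varepsilon).\tag{8}$$

First, we show that all rates are close to $h$. By (7), $\sum_ir_i=nh+O(\delta)$. Let $E_j$ be the supremum of $|r_i-h|$ over profiles with exactly $j$ types different from $\theta$. Symmetry gives $E_0=O(\delta)$. By (8), a user not at $\theta$ deviates from $h$ by at most $E_{j-1}+O(\delta)$. The users at $\theta$ share the remainder equally. Hence

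$$E_j\le\max\Big(1,\frac j{n-j}\Big)(E_{j-1}+O(\delta))\quad(0<j<n),\qquad E_n\le E_{n-1}+O(\delta).$$

The product of these maxima is a binomial coefficient, at most $2^n$. Thus $r_i=h+O(n2^n\delta)$ at all the profiles considered.

Second, place $k$ users at $\theta-\delta$ and the others at $\theta$. Call their respective normalized rates $A_k$ and $B_k$, with $A_0=B_n=0$. On $(\theta-\delta,\theta)$ we have $Y=kh+O(n^22^n\delta)$. Integrating $Y'=\Phi(s,Y)+D$ and using (7) gives

$$kA_k+(n-k)B_k+\delta f_k=nh+O(n^22^n\delta^2).\tag{9}$$

Third, keep $k$ users at $\theta-\delta$ and $n-1-k$ at $\theta$. Give the remaining user a type $s$ at distance at least $\sqrt\varepsilon=\delta^2$ from both values. By Lemma 2,

$$(V^s)'(s)=Y'(s+)-Y'(s-)=f_{k+1}-f_k+O(n^22^n\delta).$$

Divide $[\theta-\delta,\theta]$ into steps with lengths between $\delta^2$ and $2\delta^2$, and sum (8) over them. The two end steps contribute $O(\delta^2)$, so

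$$B_k-A_{k+1}=\delta(f_{k+1}-f_k)+O(n^22^n\delta^2).\tag{10}$$

Let $S=\sum_k(-1)^k\binom nkf_k$. We have

$$\sum_k(-1)^k\binom nk\big[kA_k+(n-k)B_k\big]=n\sum_{k<n}(-1)^k\binom{n-1}k(B_k-A_{k+1}).$$

Up to $O(n^34^n\delta^2)$, the left side is $-\delta S$ by (9), and the right side is $-n\delta S$ by (10). Therefore $|S|=O(n^24^n\delta)$.

On the other hand, $(-1)^nS$ is the $n$th forward difference of $\Phi(\theta,\cdot)$ at $0$ with step $h$. Every monomial in (4) contributes nonnegatively to it. Keeping only degree $n$ and using $\theta h=g(\theta)/n$,

$$|S|\ge\varphi_n\theta^{n-2}n!\,h^n\ge\frac2{3n}\Big(\frac{g(\theta)}e\Big)^n.$$

Comparing the two bounds proves the theorem. ∎

## IV. A Truthful Rule with Exponentially Small Loss

*Theorem 2:* For every $p_0\in(0,\frac12)$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$, there exist

- (a) a symmetric layered rule that is truthful and $e^{-cn}$-efficient;
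- (b) a symmetric layered rule that is $e^{-cn}$-truthful and $0$-efficient.

At every profile, both rules give every user its proportionally fair rate up to a factor $1+O(1/n)$.

Here proportional fairness means maximizing $\prod_iR_i$ over $\mathcal C$. We extend that allocation to complex distributions of types and correct it about $cn$ times. We then check monotonicity and trim the layers to obtain exact truthfulness.

### A. Proportional fairness with correction terms

Consider finitely supported complex measures $m$ on $(0,T)$ with the total variation norm. Let $\mathcal P$ be the probability measures among them, and let $\mathcal D_\rho$ be the open $\rho$-neighborhood of $\mathcal P$, which is convex. A function of $m$ is *holomorphic* if it is so on every finite-dimensional subspace. Write $\delta_s$ for the unit mass at $s$. If $f$ is holomorphic and $|f|\le B$ on $\mathcal D_\rho$, the Schwarz lemma gives

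$$|f(m\pm\delta_s/n)-f(m)|\le\frac{2B}{nd}\qquad(m\in\mathcal D_{\rho-d},\ \ 2/n\le d<\rho).\tag{11}$$

For $0<\tau<\tau'<T$, let $\partial$ denote differentiation in $m$ along $(\delta_{\tau'}-\delta_\tau)/(\tau'-\tau)$, and let $\chi=1_{(\tau,\tau']}/(\tau'-\tau)$. Then $N(t)=m((0,t))$ satisfies $\partial N=-\chi$. Note that $\int\chi=1$ and $\chi(T)=0$.

Let $f(t;m)$ be Borel in $t\in[0,T]$ and holomorphic in $m\in\mathcal D_\rho$. Define $\|f\|_\rho$ as the least $B$ such that

$$|f(t;m)|\le B,\qquad|\partial f(t;m)|\le B(1+\chi(t))\qquad\text{for all }t,m,\tau,\tau'.$$

For a pair of functions, take the larger norm. Given a *correction* $\psi=(\alpha,\gamma)$, consider the following system for $x(t;m)$ and $w(t;m)$, with $x$ absolutely continuous in $t$:

$$x'=\Phi_w(t,w)x+\alpha,\qquad w(t)=\int_0^t\Phi(s,w)\,ds+\int_{(0,t)}x\,dm+\gamma(t),\qquad w(T)=F(T,1).\tag{12}$$

*Lemma 3:* There are constants $\rho_0,\eta\in(0,1)$ with the following property. If $\rho\le\rho_0$ and $\|\psi\|_\rho<\eta$, then (12) has a solution on $\mathcal D_\rho$, with the graph of $w$ close to $\mathcal K$, such that

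$$|x|,\ |x'|,\ |\partial x|,\ \|w\|_\rho\le C.$$

The solution at $m$ is a holomorphic function of $(m,\psi(\cdot\,;m))$ and is real for real data.

The solution $(x_0,w_0)$ for $\psi=0$ satisfies $x_0\ge c$ on $\mathcal P$. For $m=\frac1n\sum_j\delta_{t_j}$, the normalized proportionally fair rates are $x_0(t_j;m)/n$.

*Proof:* First, let $\psi=0$, and let $m\in\mathcal P$ have masses $m_j>0$ at $s_1<\dots<s_k$. Choose cuts $0=a_0\le\dots\le a_k=1$ to maximize $\sum_jm_j\ln X_j$, where

$$X_j=\frac{F(s_j,a_j)-F(s_j,a_{j-1})}{m_j}.$$

For an empirical measure this is proportional fairness, because tied users share their total rate equally. The maximum is interior, so

$$F_a(s_j,a_j)/X_j=F_a(s_{j+1},a_j)/X_{j+1}.$$

Let $w_0$ be the stack of these cuts. Since $F_{at}=\Phi_wF_a$, the solution of $x_0'=\Phi_w(t,w_0)x_0$ with $x_0(s_1)=X_1$ has $x_0(s_j)=X_j$ for all $j$. This solves (12). The integral $\int x_0\,dm$ lies between the extreme values of $F_a$, and $x_0'/x_0$ is bounded, so $c\le x_0\le C$.

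This is the only real solution with $x(0)>0$. Indeed, in the first two equations of (12), raising a positive $x(0)$ raises $x$ and $w$, and strictly raises $w(T)$.

Now vary $x(0)$ and $m$ in those two equations, and denote derivatives by dots. With $\xi=\dot x/x_0$ and $\kappa=\Phi_{ww}(t,w_0)x_0\in[c,C]$, we obtain

$$\xi'=\kappa\,\frac{\dot w}{x_0},\qquad\frac{\dot w(t)}{x_0(t)}=\int_{(0,t)}\xi\,dm+\dot N(t).\tag{13}$$

If only $x(0)$ varies, at unit speed, then $\xi\ge1/x_0(0)$ and hence $\dot w(T)\ge1$.

Second, we allow complex data. Substitute $w=z+xN+\gamma$. The first two equations become

$$x'=\Phi_w(t,w)x+\alpha,\qquad z'=\Phi(t,w)-Nx',\qquad z(0)=0.\tag{14}$$

Fix $m^1\in\mathcal P$. By Picard iteration and Gronwall's inequality, (14) has a bounded solution, holomorphic in $(x(0),N,\alpha,\gamma)$, on a sup-norm ball around the data of $m^1$. The radius and the bound do not depend on $m^1$. By Cauchy's estimates, on a smaller ball of uniform radius, the derivative of $w(T)$ in $x(0)$ stays within $\frac12$ of its central value, which is at least $1$.

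The implicit function theorem therefore applies with uniform constants. If $\|m-m^1\|<2\rho_0$ and $\sup|\psi|<\eta$, exactly one $x(0)$ in a disc of fixed radius around $x_0(0;m^1)$ gives $w(T)=F(T,1)$. It lies within $O(\rho_0+\eta)$ of the center, is holomorphic in the data, and is real for real data.

These local solutions agree. Suppose $m$ is within $\rho_0$ of both $m^1,m^2\in\mathcal P$. By real uniqueness, the root constructed around $m^1$ for the data $(m^2,0)$ is $x_0(0;m^2)$. The two centers, and hence the two roots for $(m,\psi)$, are thus within $O(\rho_0+\eta)$ of each other. For small $\rho_0$ and $\eta$, the roots coincide.

Finally, apply $\partial$ to (14). We get a linear system with bounded coefficients and forcing $O(1+\chi)$, whose integral is bounded. Thus $(\partial x,\partial z)$ is $\partial x(0)$ times the derivative of $(x,z)$ in $x(0)$, plus $O(1)$. Since $\partial w(T)=0$ and $\chi(T)=0$, we get $\partial x(0)=O(1)$. Hence $\partial x,\partial z=O(1)$ and $\partial w=O(1+\chi)$. ∎

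The next lemma describes the effect of a stronger report on the other users.

*Lemma 4:* Let $m\in\mathcal P$ have no mass in $(\tau,\tau')$, and put $m_-=m((0,\tau])$ and $m_+=1-m_-$. Then $\partial x_0\ge c\,m_+$ on $[0,\tau]$ and $\partial x_0\le-c\,m_-$ on $[\tau',T]$.

*Proof:* Apply (13) with $\dot N=-\chi$ and $\dot w(T)=0$, so that $\int\xi\,dm=0$. On $[0,\tau]$, $\xi$ is a multiple of a nondecreasing solution with values in $[1,C]$. Beyond $\tau'$ we have $\xi'=-\kappa\int_{[t,T)}\xi\,dm$, so on $[\tau',T]$ it is a multiple of a nonincreasing solution with values in $[1,C]$.

The integrals of $\xi\,dm$ over the two parts are therefore $M_-\xi(\tau)$ and $M_+\xi(\tau')$, with $cm_\pm\le M_\pm\le m_\pm$. Let $\bar\kappa$ be the average of $\kappa$ on $(\tau,\tau')$. Then

$$M_-\xi(\tau)+M_+\xi(\tau')=0,\qquad \xi(\tau')-\xi(\tau)=\bar\kappa\big[(\tau'-\tau)M_-\xi(\tau)-1\big].$$

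The solution is $\xi(\tau)=\nu M_+$ and $\xi(\tau')=-\nu M_-$, where

$$\nu=\frac{\bar\kappa}{M_-+M_++\bar\kappa(\tau'-\tau)M_-M_+}\ge c.\qquad∎$$

### B. Choosing the correction

We intend to offer the normalized rate $x(t;\mu)/n$ to a user who reports $t$, where $\mu$ is $1/n$ times the counting measure of the other reports. As a function of $t$, this offer should satisfy (5), and the rates together should satisfy (6). Accordingly, from the solution for $\psi$ we define a new correction $\mathcal T\psi=(\hat\alpha,\hat\gamma)$:

$$\begin{aligned}\hat\alpha(t;m)&=nG(t,w^+,x/n)-\Phi_w(t,w)x,& w^+&=w(t;m+\delta_t/n),\\ \hat\gamma(t;m)&=\int_{(0,t)}q(s;m)\,m(ds),& q(s;m)&=x(s;m-\delta_s/n)-x(s;m).\end{aligned}\tag{15}$$

Unmarked functions are evaluated at $(t;m)$, and we set $\hat\alpha=0$ at $t=0,T$. The function $w^+$ is Borel in $t$, because the bound on $\partial w$ makes $s\mapsto w(t;m+\delta_s/n)$ continuous on $[t,T)$.

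*Lemma 5:* There is a constant $C_0$ such that, for large $n$ and $2/n\le d<\rho\le\rho_0$,

$$\|\psi\|_\rho<\eta\quad\Longrightarrow\quad\|\mathcal T\psi\|_{\rho-d}\le\frac{C_0}{nd}.$$

If $\|\psi\|_\rho,\|\tilde\psi\|_\rho\le\eta/2$, then $\|\mathcal T\psi-\mathcal T\tilde\psi\|_{\rho-d}\le\dfrac{2C_0}{\eta nd}\|\psi-\tilde\psi\|_\rho$.

*Proof:* Applying (11) to $w$ and $\partial w$ at each fixed $t$ gives $\|w^+-w\|_{\rho-d}=O(1/(nd))$. The bounds on $\hat\alpha$ and $\partial\hat\alpha$ now follow from

$$\hat\alpha=x\int_0^1\big[\Phi_w(t,w^++\lambda x/n)-\Phi_w(t,w)\big]d\lambda.$$

Likewise, $q$ and $\partial q$ are $O(1/(nd))$. Put $f(m)=x(\tau';m)-x(\tau;m)$, which is $O(\tau'-\tau)$. Then

$$q(\tau')-q(\tau)=\big[x(\tau';m-\delta_{\tau'}/n)-x(\tau';m-\delta_\tau/n)\big]+\big[f(m-\delta_\tau/n)-f(m)\big].$$

This is $O((\tau'-\tau)/(nd))$, by the bound on $\partial x$ for the first bracket and by (11) for the second. Since $\|m\|\le2$ and

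$$\partial\hat\gamma(t)=\int_{(0,t)}\partial q\,dm+1_{\{t>\tau'\}}\frac{q(\tau')-q(\tau)}{\tau'-\tau}-q(\tau)\chi(t),$$

the first claim follows.

For the second, consider $\mathcal T(\psi+\zeta(\tilde\psi-\psi))$ for complex $\zeta$ within distance $\eta/(2\|\psi-\tilde\psi\|_\rho)$ of $[0,1]$. This function and its $\partial$-derivatives are holomorphic in $\zeta$ and obey the first bound. Apply Cauchy's estimate and integrate over $[0,1]$. ∎

Let $L=\max(2,4C_0/\eta)$, $J=\lfloor\rho_0n/(2L)\rfloor-1$ and $\sigma=2^{-J}$. Start from $\psi_0=0$ and set $\psi_{k+1}=\mathcal T\psi_k$, reducing the radius by $d=L/n$ at each step. By Lemma 5, all iterates have norm at most $\eta/4$, and successive differences are at least halved. After $J+1$ steps the radius is still at least $\rho_0/2$. Thus

$$\|\psi_{J+1}-\psi_J\|_{\rho_0/2}\le\sigma,\qquad\|\psi_J\|_{\rho_0/4}=O(1/n).\tag{16}$$

The second bound is Lemma 5 applied to $\psi_{J-1}$ with $\rho=\rho_0/2$ and $d=\rho_0/4$.

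From now on, $(x,w)$ is the solution for $\psi_J$. At a profile with empirical measure $m$, define the *target rates*

$$r_j=\frac1n\,x(t_j;m-\delta_{t_j}/n).$$

Apply the Schwarz lemma to the solutions for $\zeta\psi_J$, $|\zeta|<cn$. It shows that $x-x_0$ and $\partial x-\partial x_0$ are $O(1/n)$ on $\mathcal D_{\rho_0/4}$. Together with (11), this gives

$$nr_j=x_0(t_j;m)+O(1/n),\qquad n\,\partial r_j=\partial x_0(t_j;m)+O(1/n)\qquad(m\in\mathcal P).\tag{17}$$

In particular, $c/n\le r_j\le C/n$.

Let $W$ be the stack of the target rates. For general $m\in\mathcal P$, define it by (6) with jumps $x(s;m-\delta_s/n)\,m(\{s\})$. By (12) and (15),

$$W(t)-w(t)=\int_0^t\big[\Phi(s,W)-\Phi(s,w)\big]ds+\gamma_{J+1}(t)-\gamma_J(t).$$

Gronwall's inequality and (16) give $W-w=O(\sigma)$. Applied after differentiating, they give $\partial(W-w)=O(\sigma(1+\chi))$. Hence

$$W(T)=F(T,1)+O(\sigma),\qquad\partial W(T)=O(\sigma).\tag{18}$$

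### C. From target rates to a truthful rule

Fix a user and the measure $\mu$ of the other reports. When the user reports $t$, its target rate is $r(t)=x(t;\mu)/n$. Let $[a(t),b(t)]$ be its layer in the stack. By (18), $b\le1+O(\sigma)$.

Away from ties, $F(t,a(t))=w(t;\mu+\delta_t/n)+O(\sigma)$. Evaluate the first equation of (12) at $\mu$, and use (16) to replace $\alpha_J$ by $\alpha_{J+1}$. This gives, for almost every $t$,

$$r'=G(t,F(t,a),r)+O(\sigma)=F_t(t,b)-F_t(t,a)+O(\sigma).\tag{19}$$

*Lemma 6:* For a constant $C_1$ and large $n$, the function $a^*(t)=a(t)+C_1\sigma t$ is nondecreasing.

*Proof:* Consider an open interval containing no other report. Raising the report from $\tau$ to $\tau'$ within it moves $m$ along a segment of $\mathcal P$ in the direction of $\partial$. Lemma 4 and (17) apply all along this segment. On the interval, the target rates are Lipschitz in the report, and so are $a$ and $b$. There are two cases.

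- First, suppose that at least half of the other users are stronger. Then $m_+\ge\frac13$, so the target rates of all weaker users increase with $t$. Since $a$ is an increasing function of those rates, $a'\ge0$.
- Second, suppose that at least half are weaker. Then $m_-\ge\frac13$, so the target rates of all stronger users decrease with $t$. The point $b$ is obtained by packing their layers downward from the top of the stack. It decreases in their rates and, by Gronwall's inequality, has bounded derivative in $W(T)$. By (18), $b'\ge-O(\sigma)$. Differentiating $r=F(t,b)-F(t,a)$ and using (19) gives $F_a(t,a)a'=F_a(t,b)b'+O(\sigma)$. Thus $a'\ge-O(\sigma)$.

At a tie, all target rates are continuous in $t$, because $x'$ and $\partial x$ are bounded. The limits $a(t-)$ and $a(t+)$ correspond to placing the user first and last among the tied users. Hence $a(t-)\le a(t)\le a(t+)$. ∎

*Proof of Theorem 2:* For a constant $C_2$, define $r^*$ and $b^*$ by

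$$(r^*)'=G(t,F(t,a^*),r^*),\qquad r^*(0)=r(0)-C_2\sigma,\qquad F(t,b^*)=F(t,a^*)+r^*.\tag{20}$$

Rule (a) gives the user the layer $[a^*(t),b^*(t)]$.

*Feasibility.* By (19), as long as $0\le r^*\le r$ we have $(r-r^*)'=k(t)(r-r^*)+O(\sigma)$ with $0\le k\le C$. These constants do not depend on $C_2$. Therefore, for large $C_2$ and then large $n$,

$$(C_2-C)\sigma\le r-r^*\le C(C_2+C)\sigma$$

throughout, and $r^*>0$. Since $a^*-a=O(\sigma)$ and $b\le1+O(\sigma)$, a large enough $C_2$ gives $a\le a^*<b^*\le\min(b,1)$. The layers of the users thus lie in $[0,1]$, do not overlap, and are in the right order.

*Fairness.* Except at finitely many reports, $a^*(t)$ depends only on $t$ and $\mu$. Hence $r^*(t)$ depends only on $t$ and $\mu$, and the rule is symmetric. By (17) and Lemma 3, $r^*$ is the normalized proportionally fair rate up to a factor $1+O(1/n)$.

*Truthfulness.* A user of type $t$ who reports $s$ obtains the normalized utility $V(t)=F(t,b^*(s))-F(t,a^*(s))$, and $V(s)=r^*(s)$. By (5) and (20), for a bounded function $\tilde k$,

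$$(r^*-V)'=\tilde k(t)(r^*-V)+\big[G(t,F(t,a^*(t)),r^*)-G(t,F(t,a^*(s)),r^*)\big].$$

Since $\Phi$ is convex, $G$ increases in its second argument. By Lemma 6, the bracket is nonnegative for $t>s$ and nonpositive for $t<s$. Hence $(r^*-V)e^{-\int\tilde k}$ has its minimum, zero, at $t=s$. Thus $V(t)\le r^*(t)$ for all $t$.

*Efficiency.* Let $\lambda>1+C_3n\sigma$. Then $\lambda r_j^*\ge r_j+(cC_3-C)\sigma$ for every $j$. For a large constant $C_3$, (18) shows that these rates do not fit in $[0,1]$. The rule is therefore $C_3n\sigma$-efficient, and $C_3n\sigma\le e^{-cn}$ for large $n$.

For (b), multiply all target rates by the common factor that makes the stack end exactly at $1$, and use the packed layers. By (18), this factor is $1+O(\sigma)$. The rule is symmetric and $0$-efficient, and its endpoints differ from those of rule (a) by $O(\sigma)$. For every report and true type, the normalized utility therefore differs from that under (a) by $O(\sigma)$. Since truthful normalized rates are at least $c/n$, the rule is $O(n\sigma)$-truthful and has the same fairness guarantee. ∎

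The exponential rate has a simple explanation. A user can exploit proportional fairness only through its own weight $1/n$ in the population. Correcting for this creates a new incentive, because each user also influences the corrections of the others. By analyticity, each further round of influence can be made at most half as large as the previous one, for a number of rounds proportional to $n$. Theorem 1 shows that the process cannot be completed: an interaction among all $n$ users, measured by the $n$th difference of $\Phi$, always remains.

The proof of Theorem 2 also covers the Gaussian broadcast channel with bounded signal-to-noise ratios. Take $t=\mathrm{SNR}/(1+\mathrm{SNR})$ and $g(z)=-\frac12\ln(1-z)$, with $a$ the cumulative power fraction. Then $\Phi(t,w)=(e^{2tw}-1-2tw)/(2t^2)$, which has all the properties used in this section.

## V. Conclusions

For binary symmetric broadcast channels with a fixed noise floor, truthfulness and equal treatment cost a worst-case fraction $e^{-\Theta(n)}$ of the rates. The truthful rule remains truthful if a misreporting user obtains less than (3), for example through decoding failure, whereas the lower bound relies on (3). Our two bounds have different constants in the exponent, and we make no claim about the size of $n_0$ or the complexity of the rule. The exact exponent, and whether the upper bound holds without a noise floor, remain open.

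## References

[1] Y. Su and M. van der Schaar, "A simple characterization of strategic behaviors in broadcast channels," arXiv preprint, 2007.

[2] V. Kavitha, E. Altman, R. El-Azouzi, and R. Sundaresan, "Fair scheduling in cellular systems in the presence of noncooperative mobiles," *IEEE/ACM Trans. Netw.*, vol. 22, 2014.

[3] W. J. Cho and W. Thomson, "Strategy-proofness in private good economies with linear preferences: An impossibility result," *Games Econ. Behav.*, vol. 142, pp. 1012–1017, 2023.

[4] X. Bu, J. Song, and B. Tao, "On existence of truthful fair cake cutting mechanisms," arXiv:2104.07387.

[5] R. Cole, V. Gkatzelis, and G. Goel, "Mechanism design for fair division," arXiv:1212.1522.

[6] J. M. Córdoba and P. J. Hammond, "Asymptotically strategy-proof Walrasian exchange," *Math. Social Sci.*, vol. 36, 1998.

[7] A. Kovalenkov, "Simple strategy-proof approximately Walrasian mechanisms," *J. Econ. Theory*, vol. 103, 2002.

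[8] M. Guo and V. Conitzer, "Worst-case optimal redistribution of VCG payments in multi-unit auctions," *Games Econ. Behav.*, vol. 67, 2009.

[9] H. Moulin, "Almost budget-balanced VCG mechanisms to assign multiple objects," *J. Econ. Theory*, vol. 144, 2009.

[10] M. Walker, "On the nonexistence of a dominant strategy mechanism for making optimal public decisions," *Econometrica*, vol. 48, 1980.

[11] M. Mitra, "Mechanism design in queueing problems," *Econ. Theory*, vol. 17, 2001.

[12] R. B. Myerson, "Optimal auction design," *Math. Oper. Res.*, vol. 6, 1981.

[13] A. I. Neishtadt, "The separation of motions in systems with rapidly rotating phase," *J. Appl. Math. Mech.*, vol. 48, 1984.

[14] M. Guo, "Asymptotically optimal public project redistribution without bounded precision: A complex-analytic proof," arXiv:2610.10995.

[15] A. El Gamal and Y.-H. Kim, *Network Information Theory*, Chs. 2 and 5. Cambridge Univ. Press, 2011.
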